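# How Many Groups Does It Take to Expose a Spurious Correlation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Group invariant learning splits the training data according to spurious features and labels, and then enforces invariance across the parts. Chen, Xiong, Ma and Lan proposed two necessary criteria for such a split, falsity exposure and label balance. We ask how many groups it takes to meet both, and answer this for binary labels. Finitely many groups suffice if and only if the log-likelihood ratio of the spurious feature has an atom. If it takes $K$ values, $O(\log K)$ groups suffice at a fixed strength of correlation, whereas stratification needs $K$. If it has a bounded density and light tails, the least number of groups that leave at most $\varepsilon$ of the correlation unexposed is asymptotically the number of times its ROC curve must be composed with itself to reach $\varepsilon$. For Gaussian spurious features with separation $\kappa$, in any dimension, this is $(1+o(1))\sqrt{2\log(1/\varepsilon)}/\kappa$, against $\Omega(1/\varepsilon)$ for stratification. The upper bounds come from an explicit construction, and the lower bound covers every label-balanced split.

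## 1 Introduction

A classifier that relies on a spurious feature can fail when the correlation between that feature and the label changes. Invariant learning [2] counters this by requiring the same conditional label distribution in several environments. When no environments are given, *group invariant learning* (group-IL) manufactures them by splitting the training set [3].

Chen et al. [1] identified two requirements on the split. *Label balance* asks for the same label proportions in all groups. *Falsity exposure* asks that no informative function of the spurious feature be invariant across groups. They showed that the majority/minority split meets both for one symmetric spurious bit, but can fail for two bits. Their method SCILL stratifies the spurious prediction and restores label balance with sample weights. Its guarantee requires one stratum for every value of that prediction.

This leaves a wide gap. Two groups can be too few, while exact strata are exponentially many for several spurious bits and uncountably many for a continuous feature. It is not even clear that a split meeting both criteria exists without weights.

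In this study we determine the number of groups required. Let $L$ be the log-likelihood ratio of the spurious feature between the two classes. Our contributions are as follows.

- We prove that a finite split can meet both criteria exactly when the law of $L$ has an atom. If $L$ takes $K$ values, order $\log K$ groups suffice and can be necessary. For $d$ spurious bits of fixed strength, the number is bounded independently of $d$ (Theorem 6.1 and Corollary 6.2).
- For $L$ with bounded density and light tails, we find the number of groups needed for accuracy $\varepsilon$, including the leading constant. It depends only on the ROC curve of the spurious feature (Theorem 6.3).
- We attain these bounds with *ladder groups*, which use no weights and are exponentially fewer than strata (Theorem 5.2 and Proposition 4.3).

## 2 Related works

**Group invariant learning.** EIIL [3] infers the majority/minority split from a reference model. The criteria we study are due to [1], the closest earlier work. ZIN [9] gives conditions on auxiliary information under which inferred environments identify the invariant features. Wu et al. [10] relate invariance to multicalibration with label-dependent grouping functions. To our knowledge, the least number of groups meeting the two criteria has not been studied.

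**The number of environments.** In linear models, the guarantees for invariance and multi-environment calibration use a number of environments linear in the spurious dimension [2, 4, 5]; see also the recent rank condition in [8]. Matching second moments reduces this to a logarithmic [6] or constant [7] number. There the environments are given and the feature maps are linear. Here the groups are chosen, must partition one fixed distribution, and must exclude every measurable function of the spurious feature.

**Ideas from other areas.** Iterated ROC curves describe group privacy in $f$-differential privacy [11]. The recursion that spaces our rungs is essentially the one behind canonical noise distributions [12]. Conditional quantiles are a known way to build signals independent of a given variable [13]. Our lower bound starts from the classical decomposition of generalized network flows (see [14]) and uses purification [15]. The new ingredients are the gate of Section 5.1, the propagation of its effect along the ladder, and the conversion of flows into informative invariant features.

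## 3 Formalization of the problem

As in [1], the input consists of an invariant feature $X_{inv}$ and a spurious feature $X_{sp}$, which are independent given the label. We take $Y\in\{0,1\}$ with $\pi_y=\mathbb P(Y=y)>0$. Let $\mu$ and $\nu$ be the laws of $X_{sp}$ given $Y=0$ and $Y=1$, on a standard Borel space $\mathcal B$. We assume throughout that they are distinct, mutually absolutely continuous and atomless. Put
$$L=\log\frac{d\nu}{d\mu},\qquad \Delta=\mathrm{TV}(\mu,\nu)\in(0,1),\qquad \mu(\phi;T)=\int_T\phi\,d\mu .$$
The law of $L$ may still have atoms. For example, $X_{sp}$ may be a color together with uninformative background noise, which both the groups and the model can read.

**Groups.** A *grouping* is a measurable function $G(X_{sp},Y)$ with finitely many values. Write $A_g=\{b:G(b,0)=g\}$ and $B_g=\{b:G(b,1)=g\}$. We require every group to contain both labels, since otherwise not even a constant feature is invariant. The label balance criterion then reads $\mu(A_g)=\nu(B_g)$ for all $g$, and we call such a grouping *balanced*.

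**Residual falsity.** A measurable function $h$ on $\mathcal B$ is *invariant* if $Y\perp G\mid h(X_{sp})$. In other words, $\mathbb P(Y\mid h,g)$ does not depend on $g$ wherever it is defined. Let $\lambda=\mathbb E_\mu[e^L\mid h]$ be the likelihood ratio of $h$. Invariance says that this ratio is the same inside each group:
$$\nu(\phi;B_g)=\mu(\lambda\phi;A_g)\quad\text{for all } g \text{ and all functions }\phi\ge0\text{ of }h. \tag{1}$$
The total variation distance between the two class-conditional laws of $h$ is $\mathbb E_\mu(1-\lambda)_+$. Define the *residual falsity*
$$F(G)=\sup_{h\text{ invariant}}\mathbb E_\mu(1-\lambda)_+ .$$
The falsity exposure criterion is the statement $F(G)=0$. Our object of study is
$$N(\varepsilon)=\text{the least number of groups in a balanced grouping with }F(G)\le\varepsilon .$$

The quantity $F$ has a direct meaning. If $h$ is invariant, the representation $(X_{inv},h)$ satisfies the invariance constraint of group-IL [1, proof of Theorem 4.2]. Since $\max(a,b\lambda)\le\max(a,b)+b(\lambda-1)_+$, its best accuracy exceeds that of $X_{inv}$ by at most $\pi_1\mathbb E_\mu(1-\lambda)_+$. Equality holds when the priors are equal and $X_{inv}$ is uninformative. So with equal priors, $F(G)/2$ is the worst-case accuracy gain from appending an invariant spurious feature.

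**The ROC curve.** Let $q$ be the quantile function of $e^L$ under $\mu$. As $\mu$ is atomless, there is a rank $U:\mathcal B\to(0,1)$, uniform under $\mu$, with $e^L=q(U)$ almost surely [16]. Set
$$\beta(t)=\nu(U\le t)=\int_0^tq(u)\,du ,$$
and let $\beta_*$ be the same function with the labels exchanged. These are two reflections of the ROC curve of $X_{sp}$. Both are convex increasing bijections of $[0,1]$, and the Neyman–Pearson lemma gives
$$\nu(T)\ge\beta(\mu(T)),\qquad \mu(T)\ge\beta_*(\nu(T)). \tag{2}$$
The concave function $t-\beta(t)$ vanishes at $0$ and $1$ and has maximum $\Delta$ at $\tau_0=\mu(L\le0)$. Hence
$$\beta(t)\le(1-\Delta)t\ \text{ for }t\le\max(\tfrac12,\tau_0),\qquad \beta_*(t)\le(1-\Delta)t\ \text{ for }t\le\tfrac12. \tag{3}$$
With $\beta^k$ denoting $k$-fold composition, define
$$\rho_k=\min\{\beta^k(\tfrac12),\beta_*^k(\tfrac12)\},\qquad n(\varepsilon)=\min\{k:\rho_k\le\varepsilon\}.$$
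All proofs are in the appendix.

## 4 Two obstructions

### 4.1 Continuous evidence is never fully exposed

A grouping cuts $\mathcal B$ into finitely many pieces $A_i\cap B_j$. If $L$ varies within each piece, a feature can use that variation to shift the label odds by the same amount in all groups.

**Theorem 4.1.** *If the law of $L$ has no atom, every balanced grouping has $F(G)>0$. This remains true when balance is obtained through positive sample weights depending on the group and the label.*

### 4.2 Each group buys one step along the ROC curve

To escape Theorem 4.1 approximately, a grouping needs a piece on which $L$ hardly varies. Such a piece is small, and it must still constrain the bulk of the data. Label balance and (2) limit how quickly mass can shrink from one group to the next.

**Theorem 4.2.** *Suppose that for some $D\ge1$ and $\alpha\ge0$,*
$$\mu(\ell\le L\le\ell+\delta)\le D\delta+\alpha\qquad\text{for all }\ell\in\mathbb R,\ \delta\ge0. \tag{4}$$
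*Let $G$ be a balanced grouping with $m$ groups, and let $J=\lceil\log(1056Dm^3)/\log\frac1{1-\Delta}\rceil$. If $\rho_{m+3J}\ge8\alpha$, then*
$$F(G)\ge\rho_{m+3J}.$$

When $L$ has a bounded density we can take $\alpha=0$, and the bound holds for every $m$.

### 4.3 Analysis of stratified groups

With a spurious-only reference model, the groups of SCILL are functions of $X_{sp}$ alone, so $A_g=B_g$. After label balancing, the class-conditional laws become $\sum_gw_g\mu(\cdot\mid A_g)$ and $\sum_gw_g\nu(\cdot\mid A_g)$. Here $w_g=\mathbb P(g)$, or $w_g=1/m$ if the $m$ groups count equally.

**Proposition 4.3.** *For either choice of $w_g$, the reweighted strata have zero residual falsity only if $L$ is constant on each stratum. If (4) holds with $\alpha=0$, their residual falsity is at least $\pi_0/(66Dm)$.*

Strata therefore need $K$ groups when $L$ has $K$ values, and $\Omega(1/\varepsilon)$ groups when $L$ has a bounded density.

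## 5 Ladder groups: a new construction

Strata make $L$ nearly constant on every piece. We show that one such piece is enough.

### 5.1 The gate

Call $R\subset\mathcal B$ a *gate* if $R=A_i=B_j$ for some groups $i$ and $j$. If $L$ is constant on $R$, balance forces both $\lambda$ and $1/\lambda$ to have mean one on $R$, so $\lambda=1$ there. This argument is stable.

**Lemma 5.1.** *Let $R$ be a gate of a balanced grouping, and suppose $L$ varies by at most $r\le1$ on $R$. Then every invariant $h$ satisfies $\mu(|\lambda-1|;R)\le3r\mu(R)$.*

### 5.2 Connecting the gate to all the data

Choose $0<s\le v<v+w\le\tau_0\le\tau<1$ so that
$$R=\{v<U\le v+w\}\quad\text{satisfies}\quad\nu(R)=s-\beta(s).$$

**Algorithm 1 (Ladder).**

1. Set $C_0=\{U\le\beta(s)\}$, $C_1=\{U\le s\}$, $C_2=C_1\cup R$ and $u_2=s$.
2. For $j=2,3,\dots$, while $u_j<\tau$, choose $u_{j+1}>u_j$ so that $C_{j+1}=\{U\le u_{j+1}\}\cup R$ satisfies $\nu(C_{j+1})=\mu(C_j)$.
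3. Call the last set $C_{m-1}$ and put $C_m=\mathcal B$. The *rungs* are $I_0=C_0$ and $I_j=C_j\setminus C_{j-1}$ for $1\le j\le m$.
4. Assign a sample with $X_{sp}\in I_j$ and label $y$ to group $j-y$, clipped to $\{0,\dots,m-1\}$.

The algorithm uses only the ranking by spurious score and the label masses of rank intervals. The set $R=I_2$ is a gate. Any evidence for label $0$ that an invariant feature finds on a higher rung must be matched on the rung below, and so on down to the gate, where Lemma 5.1 limits it.

**Theorem 5.2.** *Algorithm 1 produces a balanced grouping. It has at most $k+3$ groups whenever $\beta^k(\tau)\le s$. Suppose $L$ varies by at most $r\le1$ on $R$.*

1. *If $r=0$, then $F(G)=0$.*
2. *If $e^L\ge1+\eta$ on $\{U>\tau\}$ for some $\eta>0$, then $F(G)\le s+(6+3/\eta)\,rs/\beta(s)$.*

## 6 The number of groups

### 6.1 Exact exposure

**Theorem 6.1.** *$N(0)$ is finite if and only if the law of $L$ has an atom. If $L$ takes at most $K$ values, then*
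$$N(0)\le4+\left\lceil\frac{\log 2K}{\log\frac1{1-\Delta}}\right\rceil .$$
*There are examples with $K$ values and $\Delta$ bounded away from zero for which $N(0)\ge\log K-O(\log\log K)$.*

The counterexample to majority/minority groups in [1, Proposition 4.5] has two conditionally independent spurious bits. With $d$ bits of generic strengths, exact stratification needs $2^d$ groups. A bounded number suffices.

**Corollary 6.2.** *Let $X_{sp}$ consist of independent atomless noise and bits $Z_1,\dots,Z_d$ that are independent given $Y$, with $\mathbb P(Z_i=Y\mid Y)=p_i\in[p,1)$ and $p>\frac12$. Then for every $d$,*
$$N(0)\le4+\left\lceil\frac{4\log2}{-\log(4p(1-p))}\right\rceil .$$

### 6.2 Approximate exposure

**Theorem 6.3.** *Suppose $L$ has a bounded density under $\mu$, and $\mathbb E_\mu e^{c|L|}<\infty$ for all $c$. Then, as $\varepsilon\to0$,*
$$N(\varepsilon)=(1+o(1))\,n(\varepsilon).$$
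*In the following two cases, $n(\varepsilon)-O(\log n(\varepsilon))\le N(\varepsilon)\le n(\varepsilon)+O(1)$.*

1. *If $M=\operatorname{ess\,sup}|L|<\infty$, then $N(\varepsilon)\sim\log(1/\varepsilon)/M$.*
2. *If $\mu$ and $\nu$ are Gaussian with a common covariance and Mahalanobis distance $\kappa$, then $N(\varepsilon)\sim\sqrt{2\log(1/\varepsilon)}/\kappa$.*

The dimension of the spurious feature plays no role. In both cases, stronger spurious evidence needs *fewer* groups, because it lets the ladder reach a narrow gate in fewer steps.

## 7 Discussions

**Scope.** Our results concern binary labels, exact invariance and population distributions. The ladder contains small groups, so we claim a saving in groups, not in samples. Like the falsity exposure criterion, our upper bounds control representations of the form $(X_{inv},h(X_{sp}))$. They give no guarantee for encoders that mix the two features arbitrarily. The lower bounds apply to any class of encoders containing these representations.

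**Conventions.** Theorem 4.2 counts groups that are balanced without weights, since large weights alter the ROC curve. It also allows a value of $h$ to be absent from some groups. Theorem 4.1 and the upper bounds remain valid if every value of $h$ must occur in every group.

**Hidden randomness.** The obstructions depend on $G$ being a function of $(X_{sp},Y)$, as in [1]. Suppose instead that the split may use a coin that the model cannot see. Subsampling, as in data balancing [17], can then place the measure $\frac12\min(\mu,\nu)$ from each class in one group. This group and its complement are balanced, and the analogue of (1) for it forces $\lambda=1$. The quantity $N(\varepsilon)$ is thus the cost of defining groups from the data alone.

## 8 Conclusion

We asked how many groups are needed for falsity exposure and label balance together. Exact exposure is possible precisely when the spurious likelihood ratio has an atom. For bounded densities with light tails, the iterated ROC curve gives the cost of approximate exposure, and ladder groups attain it asymptotically. The corresponding counts for heavy tails and for more than two classes remain open.

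## A Proofs

**Notations.** Pointwise statements hold up to null sets. For $T$ with $\mu(T)>0$, split $T$ at the median of $U$ under $\mu(\cdot\mid T)$. Let $\xi_T$ be $+1$ on the upper half and $-1$ on the lower half, so that $\mu(\xi_T;T)=0$. The *spread* of $T$ is $\sigma(T)=\nu(\xi_T;T)/\nu(T)\in[0,1]$.

A grouping defines a directed graph on its groups, with loops allowed. There is an edge $e=(i,j)$ whenever $T_e=A_i\cap B_j$ has positive measure. Put
$$a_e=\mu(T_e),\qquad\gamma_e=\nu(T_e)/\mu(T_e),\qquad\sigma_e=\sigma(T_e).$$
A *flow* for the gains $\gamma$ is a nonnegative vector $x$ with
$$\sum_{e\text{ out of }g}x_e=\sum_{e\text{ into }g}\gamma_ex_e\qquad\text{for every group }g. \tag{5}$$
The grouping is balanced exactly when $a$ is a flow.

We use the purification theorem [15]. Given finitely many finite atomless measures $P_i$ and finitely many measurable functions $f^j\ge0$ with sum one, there is a measurable partition $(E^j)$ with $P_i(E^j)=\int f^j\,dP_i$ for all $i,j$.

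### A.1 Lemmas

**Lemma A.1.** *We have $\sigma(T)>0$ unless $L$ is constant on $T$. If (4) holds and $\mu(T)\ge8\alpha$, then $\sigma(T)\ge\mu(T)/(33D)$.*

*Proof.* Let $e^\ell$ be the value of $q$ at the median defining $\xi_T$. Then
$$Q:=\nu(\xi_T;T)=\mu(|e^L-e^\ell|;T),$$
which gives the first claim. Take $\delta=\mu(T)/(8D)$. The upper half of $T$ has $L\ge\ell$, and by (4) a part of it of mass at least $\mu(T)/4$ has $L>\ell+\delta$. Thus $Q\ge e^\ell\delta\mu(T)/4$, and
$$\nu(T)\le e^\ell\mu(T)+Q\le(4/\delta+1)Q\le33DQ/\mu(T).\qquad\square$$

**Lemma A.2.** *Let $G$ be balanced, and let $H$ be a nonempty set of edges with positive spreads. Let $z$ be supported on $H$ with $0\le z_e\le a_e/4$. Suppose $z$ is a flow for modified gains $\gamma_e(1+\theta_e)$, where $|\theta_e|\le\sigma_e/4$. Then*
$$F(G)\ge\tfrac12\Big(\min_{e\in H}\sigma_e\Big)\sum_{e\in H}z_e .$$

*Proof.* Let $t=\frac12\min_H\sigma_e$. Define $c_e^\pm$ by $1+c_e^\pm\sigma_e=(1+\theta_e)(1\pm t)$. Then $|c_e^\pm|\le\frac14+\frac12+\frac18<1$. Put
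$$f^\pm=\frac{z_e}{a_e}\,(1+c_e^\pm\xi_{T_e})\quad\text{on }T_e,\ e\in H,$$
and $f^\pm=0$ elsewhere. These functions lie in $[0,\frac12]$, and
$$\mu(f^\pm;T_e)=z_e,\qquad\nu(f^\pm;T_e)=(1\pm t)\gamma_e(1+\theta_e)z_e .$$
Let $z_g$ be the total of $z$ over the edges out of $g$. The flow equations give $\mu(f^\pm;A_g)=z_g$ and $\nu(f^\pm;B_g)=(1\pm t)z_g$. By balance, $f^0=1-f^+-f^-$ satisfies $\nu(f^0;B_g)=\mu(f^0;A_g)$.

Apply purification to the measures $\mu|_{A_g}$ and $\nu|_{B_g}$. We obtain a three-valued $h$ satisfying (1), with $\lambda$ equal to $1+t$, $1-t$ and $1$ on its three cells. It has $\mathbb E_\mu(1-\lambda)_+=t\sum_ez_e$. $\square$

### A.2 Proof for Theorem 4.1

Every spread is positive by Lemma A.1. Apply Lemma A.2 to all edges, with $z=a/4$ and $\theta=0$. All three values of the resulting $h$ occur in every group. Weights depending on the group and the label shift $L$ by a constant on each $T_e$. The reweighted log-likelihood ratio therefore has no atom, and the same argument applies. $\square$

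### A.3 Proof for Theorem 4.2

We construct a flow for Lemma A.2 that has substantial mass and uses no edge of mass below $\rho_{m+2J}$.

**Step 1: a heavy flow with small support.** Flows form a pointed polyhedral cone of dimension at most $m^2$. By Carathéodory's theorem, $a$ is a sum of at most $m^2$ flows on extreme rays. Since $\sum_ea_e=1$, one of them, $x\le a$, has total at least $m^{-2}$.

Let $S$ be its support and $V$ the set of vertices that $S$ meets. By extremality, every real solution of (5) supported in $S$ is a multiple of $x$. Hence $|S|\le|V|+1\le m+1$, and some edge $e^*$ has $x_{e^*}\ge1/(2m^3)$.

By (5), each vertex of $V$ has an incoming and an outgoing edge in $S$. So all out-degrees in $S$ equal one, except possibly one that equals two. The same holds for in-degrees.

Let $X_g$ be the common value of the two sides of (5) for $x$. For $e=(i,j)\in S$, call $x_e/X_i$ its *out-share* and $\gamma_ex_e/X_j$ its *in-share*.

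**Step 2: edges reachable from $e^*$ are not too light.** By (3) and the choice of $J$, $x_{e^*}$ is at least both $\beta^J(\frac12)$ and $\beta_*^J(\frac12)$. In particular $a_{e^*}\ge8\alpha$. Lemma A.1 shows that $\delta:=\sigma_{e^*}/8$ satisfies
$$(1-\Delta)^J\le\frac1{528Dm^3}\le\delta\le\frac18 .$$
Let $H^+$ consist of $e^*$ and the edges of $S$ reached by walking forward from $e^*$ along edges of out-share at least $\delta$. Define $H^-$ by walking backward along edges of in-share at least $\delta$. Put $H=H^+\cup H^-$.

Since $x_e\le a_e$, convexity and (2) give
$$\gamma_ex_e\ge\beta(x_e),\qquad x_e\ge\beta_*(\gamma_ex_e).$$
A forward step from $e$ to an edge $e'$ of out-share $c$ therefore has $x_{e'}\ge c\beta(x_e)$. A backward step to an edge $e'$ of in-share $c$ has $x_{e'}\ge\beta_*(cx_e)$.

A shortest forward or backward walk takes its steps at distinct vertices. It thus has at most $m$ steps, and at most one of them has $c<1$. For that step, (3) shows that $ct\ge\delta t\ge\max(\beta^J(t),\beta_*^J(t))$ for $t\le\frac12$. It follows that $x_e\ge\beta^{m+2J}(\frac12)$ on $H^+$ and $x_e\ge\beta_*^{m+2J}(\frac12)$ on $H^-$. These bounds are at least $8\alpha$, so Lemma A.1 gives
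$$\sigma_e\ge\rho_{m+2J}/(33D)\qquad\text{for all }e\in H. \tag{6}$$

**Step 3: a flow on $H$.** If $H=S$, take $z=x/8$ and $\theta=0$.

Suppose $H\ne S$. Every vertex of $V$ has an outgoing edge of out-share at least $\frac12$ and an incoming edge of in-share at least $\frac12$, so both kinds of walk can always continue. Thus $H$ is connected, and each vertex it meets has an incoming and an outgoing edge in $H$. If $H$ had more edges than vertices, (5) would have a nonzero solution supported in $H$, contradicting Step 1. So $H$ is a directed cycle $e_1=e^*,e_2,\dots,e_l$. Put $e_{l+1}=e_1$.

Both walks go all the way round this cycle. Therefore an edge of $S\setminus H$ has out-share below $\delta$ if it leaves a vertex of the cycle, and in-share below $\delta$ if it enters one. Let $\zeta_i$ be the out-share of $e_{i+1}$ divided by the in-share of $e_i$, so that
$$x_{e_{i+1}}=\zeta_i\gamma_{e_i}x_{e_i}.$$
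On the cycle, at most one out-share and one in-share differ from one, and these exceed $1-\delta$. Every product of the $\zeta_i$ over a set of indices thus lies in $[1-\delta,(1-\delta)^{-1}]$. Set
$$1+\theta_{e_1}=\zeta_1\cdots\zeta_l,\qquad z_{e_1}=\tfrac18x_{e_1},\qquad z_{e_i}=\tfrac18x_{e_i}\zeta_i\cdots\zeta_l\quad(2\le i\le l),$$
and $\theta_e=0$ on the other edges. Substitution shows that $z$ is a flow for the modified gains. Moreover $|\theta_{e_1}|\le2\delta=\sigma_{e^*}/4$ and $z\le x/7\le a/4$.

**Step 4: conclusion.** In both cases $z_{e^*}\ge1/(16m^3)$. Lemma A.2, (6) and (3) yield
$$F(G)\ge\frac{\rho_{m+2J}}{1056Dm^3}\ge(1-\Delta)^J\rho_{m+2J}\ge\rho_{m+3J}.\qquad\square$$

### A.4 Proof for Proposition 4.3

The identity map on $\mathcal B$ is invariant, because it determines $G$. The residual falsity is therefore at least
$$\sum_gw_g\,\mathrm{TV}\big(\mu(\cdot\mid A_g),\nu(\cdot\mid A_g)\big)\ge\tfrac12\sum_gw_g\sigma(A_g).$$
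Both claims now follow from Lemma A.1, since $\sum_gw_g\mu(A_g)\ge\pi_0/m$. This inequality is immediate for $w_g=1/m$. For $w_g=\mathbb P(g)\ge\pi_0\mu(A_g)$, it follows from Cauchy–Schwarz. $\square$

### A.5 Proof for Lemma 5.1

Let $R=A_i=B_j$, and write $\mathbb E$ for expectation under $\mu(\cdot\mid R)$. The function $\psi=e^L\mu(R)/\nu(R)$ has mean one and lies in $[e^{-r},e^r]$ on $R$. Use (1) for group $i$ with $\phi=1$, and for group $j$ with $\phi=1/\lambda$. By balance,
$$\mathbb E\lambda=1,\qquad\mathbb E[\psi/\lambda]=1 .$$
In particular $\mathbb E[1/\lambda]\le e^r$. These identities also give
$$W:=\mathbb E\frac{(1-\lambda)^2}{\lambda}=\mathbb E\frac1\lambda-1=\mathbb E\frac{(1-\psi)(1-\lambda)}{\lambda}.$$
By Cauchy–Schwarz, $W\le\mathbb E[(1-\psi)^2/\lambda]\le(e^r-1)^2e^r$. A second application gives
$$\mathbb E|\lambda-1|\le\sqrt{W\,\mathbb E\lambda}\le(e-1)\sqrt e\,r\le3r.\qquad\square$$

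### A.6 Proof for Theorem 5.2

**The algorithm is well defined.** The equation $\nu(C_j)=\mu(C_{j-1})$ holds for $j=1,2$ by construction, and $I_0,I_1,I_2$ have positive mass. Suppose it holds for some $j\ge2$ and $\mu(I_j)>0$. The continuous function $u\mapsto\nu(\{U\le u\}\cup R)$ equals $\mu(C_{j-1})<\mu(C_j)$ at $u_j$, and equals $1$ at $1$. So $u_{j+1}$ exists, and $\nu(I_{j+1})=\mu(I_j)>0$. Mutual absolute continuity gives $\mu(I_{j+1})>0$.

The defining equation of $u_{j+1}$ reads
$$\beta(u_{j+1})+\nu(R\cap\{U>u_{j+1}\})=u_j+\mu(R\cap\{U>u_j\}).$$
Since $e^L\le1$ on $R$, it implies $\beta(u_{j+1})\ge u_j$. Thus $\beta^{j-2}(u_j)\ge s$. If $\beta^k(\tau)\le s$, the last index is at most $k+2$, so $m\le k+3$. Such a $k$ exists because $\beta(t)<t$ on $(0,1)$. Also $m\ge4$, because $u_2<\tau$.

For $g\le m-2$ we have $\mu(G(\cdot,0)\le g)=\mu(C_g)=\nu(C_{g+1})=\nu(G(\cdot,1)\le g)$, so the grouping is balanced. Explicitly,
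$$A_g=I_g\ \ (g\le m-2),\qquad A_{m-1}=I_{m-1}\cup I_m,\qquad B_0=I_0\cup I_1,\qquad B_g=I_{g+1}\ \ (g\ge1).$$
In particular $R=A_2=B_1$ is a gate.

**Propagation.** Let $h$ be invariant. Put $\phi=(1-\lambda)_+$ and $d_j=\mu(\phi;I_j)$. We must bound $\sum_jd_j$. Lemma 5.1 gives $d_2\le3r\mu(I_2)$. Since $\lambda\phi\le\phi$, equation (1) gives
$$\nu(\phi;I_j)\le d_{j-1}\quad(3\le j\le m-1),\qquad\mu\big((e^L-1)\phi;I_m\big)\le d_{m-1}. \tag{7}$$
On $I_3$ we have $U>s$, so $e^L\ge\beta(s)/s$. For $4\le j\le m-1$, the rung $I_j$ lies above $I_{j-1}$ in rank, so on $I_j$
$$e^L\ge\frac{\nu(I_{j-1})}{\mu(I_{j-1})}=\frac{\mu(I_{j-2})}{\mu(I_{j-1})}.$$
With $\Lambda=3rs/\beta(s)$, induction using (7) now yields
$$d_j\le\Lambda\,\mu(I_{j-1})\qquad(3\le j\le m-1). \tag{8}$$

**Part 2.** We have $d_0+d_1\le s$ and $d_2\le\Lambda$. By (8), $\sum_{j=3}^{m-1}d_j\le\Lambda$, and by (7), $d_m\le\Lambda/\eta$. Adding these gives the claim.

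**Part 1.** If $r=0$, then $\lambda=1$ on $R$ and $d_2=\dots=d_{m-1}=0$. Since $e^L>1$ on $I_m$, (7) gives $d_m=0$.

It remains to treat the two lowest rungs. Equation (1) for group $1$, tested on the indicator of $\{\lambda\ne1\}$, gives $\lambda=1$ on $I_1$. For group $0$ and the indicator $\chi$ of $\{\lambda>1\}$, it then gives
$$\mu(\lambda\chi;I_0)=\nu(\chi;I_0)\le\mu(\chi;I_0),$$
because $e^L\le1$ on $I_0$. So $\lambda\le1$ on $I_0$. Finally, (1) and balance give $\mu(\lambda;I_0)=\nu(B_0)=\mu(I_0)$, so $\lambda=1$ on $I_0$. Hence all $d_j$ vanish. $\square$

### A.7 Proof for Theorem 6.1 and Corollary 6.2

Without an atom, Theorem 4.1 gives $N(0)=\infty$.

Suppose $L$ has an atom at $\ell$. Exchanging the labels if necessary, assume $\ell\le0$, and let $\omega=\nu(L=\ell)\le\mu(L=\ell)$. The atom occupies an interval of ranks in $[0,\tau_0]$ of length at least $\omega$. Let $v$ be its midpoint, and take $s=\omega/2\le v$ and $\tau=\tau_0$. The upper half of the interval has $\nu$-mass $s$, so it contains the required set $R$. Here $r=0$, and Theorem 5.2 gives a finite balanced grouping with $F=0$.

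Suppose $L$ takes at most $K$ values. Since $\sum_\ell\min\{\mu(L=\ell),\nu(L=\ell)\}=1-\Delta$, we can choose the atom with $\omega\ge(1-\Delta)/K$. By (3), $\beta^k(\tau_0)\le(1-\Delta)^k$. This is at most $s$ for $k=1+\lceil\log(2K)/\log\frac1{1-\Delta}\rceil$, which proves the upper bound.

For the lower bound, let $L$ be uniform under $\mu$ on $K$ equally spaced points spanning an interval of length one, shifted so that $\mathbb E_\mu e^L=1$. Then $\Delta$ is bounded below by an absolute constant, and (4) holds with $D=1$ and $\alpha=1/K$. Also $|L|\le1$, so $\rho_k\ge e^{-k}/2$. Theorem 4.2 gives $F(G)>0$ whenever $m+3J\le\log(K/16)$. Since $J=O(\log2m)$, the lower bound follows.

In Corollary 6.2 we have $\log2K\le2d\log2$. The inequality $\min(a,b)\le\sqrt{ab}$ gives
$$1-\Delta\le\prod_i2\sqrt{p_i(1-p_i)}\le(4p(1-p))^{d/2}.$$
Substituting into Theorem 6.1 proves the corollary. $\square$

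### A.8 Proof for Theorem 6.3

**Lower bound.** Apply Theorem 4.2 with $\alpha=0$. If $m$ balanced groups have $F\le\varepsilon$, then $m+3J\ge n(\varepsilon)$, where $J=O(\log2m)$. So $N(\varepsilon)\ge n(\varepsilon)-O(\log n(\varepsilon))$. Note that $n(\varepsilon)\to\infty$, because every $\rho_k$ is positive.

**Upper bound.** Constants below may depend on $\mu$ and $\nu$. Fix $\tau\in(\tau_0,1)$ and $\eta=q(\tau)-1>0$. The monotone function $q$ is differentiable almost everywhere, so we can fix a point $v$ of differentiability with $q(v)<1$. For small $s$, the set $R$ exists with $w\le s/q(v)$, and $L$ varies on it by $r=O(s)$.

Take $s=t_k:=\beta^k(\frac12)$. For all large $k$, Theorem 5.2 gives a balanced grouping with
$$m\le k+C,\qquad F(G)\le C\,t_k^2/t_{k+1}. \tag{9}$$
The same holds with the labels exchanged. We may therefore assume that $t_n\le\varepsilon$, where $n=n(\varepsilon)$.

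Fix $c\in(0,\frac12)$. Apply Hölder's inequality to $t=\nu(e^{-L};\{U\le t\})$. The moment assumption gives $\beta(t)\ge t^{1+c}/C_c$, so (9) implies $F(G)\le C_c'\,t_k^{1-c}$.

Since $\beta(t)/t$ is nondecreasing, the sequence $\log(1/(2t_k))$ is convex in $k$, and it vanishes at $k=0$. For $k=\lceil(1+3c)n\rceil$ this gives $2t_k\le(2\varepsilon)^{1+3c}$. As $(1-c)(1+3c)>1$, we get $F(G)\le\varepsilon$ for all small $\varepsilon$. Hence $N(\varepsilon)\le(1+3c)n(\varepsilon)+O(1)$. Letting $c\to0$ proves the general statement.

**Bounded case.** Here $t_{k+1}\ge e^{-M}t_k$, so (9) gives $F(G)=O(t_k)$. By (3), $k=n+O(1)$ suffices. As $t\to0$, we have $\beta(t)/t\to e^{\operatorname{ess\,inf}L}$ and $\beta_*(t)/t\to e^{-\operatorname{ess\,sup}L}$. Thus $\log\rho_k\sim-Mk$, and $n(\varepsilon)\sim\log(1/\varepsilon)/M$.

**Gaussian case.** Let $\Phi$ be the standard normal distribution function. Then $\beta(t)=\beta_*(t)=\Phi(\Phi^{-1}(t)-\kappa)$, so
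$$\rho_k=t_k=\Phi(-k\kappa)\asymp(1+k)^{-1}e^{-k^2\kappa^2/2}.$$
Hence $t_k^2/t_{k+1}=O(t_{k-1})$, and again $k=n+O(1)$ suffices in (9). The same estimate gives $n(\varepsilon)\sim\sqrt{2\log(1/\varepsilon)}/\kappa$. $\square$
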